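# NUMERICAL COCOERCIVITY: A CONVERGENCE THEOREM AND ITS CONVERSE FOR THE PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constant-step projection method for general variational inequalities whose operator $F\circ g^{-1}$ is Lipschitz on $\mathbb R^n$. We replace cocoercivity by a strictly weaker condition, numerical cocoercivity, which confines the numerical range of the Jacobian to a disc. Under this condition, on every solvable problem, the best residual among $N$ iterates is $O(N^{\gamma-1/2})$. Here $\gamma\in(0,1/2)$ is arbitrary, the step is of order $\gamma^2$, and the constants do not depend on the dimension. On a compact set all accumulation points are solutions, even when the set is approximated from inside arbitrarily slowly. We also prove two converses. For a monotone operator, the condition is necessary for one step size to work on all compact convex sets and for all constant shifts of the operator. Without monotonicity, some step size works on all compact convex sets for six uncoupled copies of the operator if and only if the operator is a gradient or is numerically cocoercive.

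*Mathematics Subject Classification.* 65K15, 47H05, 47A12.

*Key words and phrases.* General variational inequality, projection method, cocoercivity, numerical range.

## 1. Introduction

Given maps $F,g:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $C$, the general variational inequality of Noor [13] asks for a point $x^*$ such that

$$(GVI)\qquad g(x^*)\in C,\qquad \langle F(x^*),z-g(x^*)\rangle\ge0\quad\forall\,z\in C. \tag{1.1}$$

We suppose that $g$ is continuous and onto and that $F=A\circ g$, where $A$ is Lipschitz on $\mathbb R^n$. The map $g$ need not be injective. In the variable $y=g(x)$, the simplest algorithm for (1.1) is the projection method

$$y^{k+1}=P_C\big(y^k-\alpha A(y^k)\big). \tag{1.2}$$

A plane rotation shows that monotonicity of $A$ does not make (1.2) converge. One may change the algorithm, as in the extragradient method [10], or assume paramonotonicity and let the steps vanish [2]. For (1.2) itself there are two classical hypotheses: $A$ is a gradient, or $A$ is cocoercive ([6], [15], [17]). Jacobian forms of cocoercivity are studied in [12], and other sufficient conditions appear in [4] and [9]. Dos Santos and Scheimberg [14] require cocoercivity only relative to one solution, and they project onto inner approximations of $C$ subject to a summability condition. They close by recalling that cocoercivity on the whole set was the weakest condition then known for the simple descent method.

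In this work we ask which condition on the operator alone is really needed. For the Jacobian $J$ of $A$ and complex unit vectors $z$, cocoercivity with modulus $\beta$ reads $\operatorname{Re}z^*Jz\ge\beta\|Jz\|^2$. We show that the relevant inequality is

$$\operatorname{Re}z^*Jz\ge\beta\,|z^*Jz|^2,$$

which we call *numerical cocoercivity*. For monotone Lipschitz maps it means that, on every plane, the squared curl is at most a fixed multiple of the divergence.

The condition is sufficient when the step is a small multiple of $\beta$, independent of the dimension. Theorem 3.4 gives a rate for the best residual on any closed convex set on which a solution exists. Theorem 3.5 treats compact sets with the approximations of [14] and needs no summability.

The condition is also necessary, in two senses. A monotone operator satisfies it if one step size works for all compact convex sets and all constant shifts (Theorem 4.2). An operator that is not a gradient satisfies it if one step size works for six uncoupled copies on all compact convex sets (Theorem 4.3). Hence exactly two maximal classes of Lipschitz operators are closed under direct sums and solved by (1.2) on compact sets.

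Sufficiency is the main difficulty, because the distance to a solution can increase along (1.2). We compare an orbit with its own time shifts instead. This idea comes from the multipliers of Zames and Falb [16], applied to optimization algorithms in [11]. For affine operators it reduces to the circle criterion. For nonlinear operators we replace Fourier analysis by an inequality on five points, applied at every dyadic time scale. The converses use rotating orbits, in the spirit of the cycles in [7]. A converse for the existence of solutions on all convex sets is given in [5].

Section 2 introduces the condition and proves the five-point inequality. Section 3 contains the algorithm and its convergence analysis. The converses are in Section 4, and Section 5 gives conclusions.

## 2. Basic preliminaries

### 2.1. Introduction

We collect here the facts on projections and numerical ranges used later. The letter $K$ denotes an absolute constant whose value may change from line to line. We write

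$$\phi(y,z)=\langle A(y)-A(z),y-z\rangle .$$

The direct sum of two operators is $(A\oplus B)(y,z)=(A(y),B(z))$, and $A^{(m)}$ is the direct sum of $m$ copies of $A$.

### 2.2. Projections and solutions

For a symmetric positive definite matrix $D$, let $P_C^D$ be the projection in the norm $\|v\|_D=\langle v,Dv\rangle^{1/2}$. We omit $D$ when $D=I$.

We call $p\in C$ a *solution on $C$* if $\langle A(p),z-p\rangle\ge0$ for all $z\in C$. Equivalently, $p=P_C^D(p-\alpha D^{-1}A(p))$ for any $\alpha>0$. Thus $x$ solves GVI exactly when $g(x)$ is a solution on $C$.

If $A$ is continuous and monotone, the solutions form a convex set. Any two of them satisfy

$$\langle A(p),p'-p\rangle=0, \tag{2.1}$$

since $0\le\langle A(p),p'-p\rangle\le\langle A(p'),p'-p\rangle\le0$.

**Lemma 2.1** ([14, Proposition 2.5]). *If nonempty closed convex sets $C_k$ epiconverge to $C$ and $w^k\to w$, then $P^D_{C_k}(w^k)\to P^D_C(w)$.*

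### 2.3. Numerical cocoercivity

The numerical range of a real square matrix $J$ is

$$W(J)=\{z^*Jz:\ z\in\mathbb C^n,\ \|z\|=1\}.$$

Recall that $W(J\oplus J')$ is the convex hull of $W(J)\cup W(J')$, and that $W(J)\subset\mathbb R$ if and only if $J$ is symmetric [8, Chapter 1].

**Definition 2.1.** For $\beta>0$, let $\mathcal M_\beta$ be the set of real matrices $J$ such that

$$\operatorname{Re}\zeta\ge\beta|\zeta|^2,\quad\text{equivalently}\quad |1-2\beta\zeta|\le1,\qquad\forall\,\zeta\in W(J).$$

A Lipschitz map $A:\mathbb R^n\to\mathbb R^n$ is *numerically cocoercive with modulus $\beta$* if $\nabla A(y)\in\mathcal M_\beta$ for almost every $y$.

The set $\mathcal M_\beta$ is closed and convex. Testing with $u$ and with $u+iv$ shows that, for $J\in\mathcal M_\beta$ and $u,v\in\mathbb R^n$,

$$0\le\beta\langle Ju,u\rangle\le\|u\|^2, \tag{2.2}$$

$$\beta\big(\langle Ju,v\rangle-\langle Jv,u\rangle\big)^2\le\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big)\big(\|u\|^2+\|v\|^2\big). \tag{2.3}$$

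**Lemma 2.2.** *A cocoercive map is numerically cocoercive with the same modulus. If $A$ is numerically cocoercive with modulus $\beta$, then:*

*i) so are its mollifications and the maps $A^{(m)}$;*

*ii) $0\le\beta\phi(y,z)\le\|y-z\|^2$ for all $y,z$;*

*iii) $y\mapsto D^{-1/2}A(D^{-1/2}y)$ is numerically cocoercive with modulus $\beta\lambda_{\min}(D)$.*

*Proof.* The first assertion follows from $|z^*Jz|\le\|Jz\|$ for unit $z$. Part i) follows from the convexity of $\mathcal M_\beta$ and of the disc $|1-2\beta\zeta|\le1$. For ii), integrate (2.2) along a segment for a mollification of $A$ and pass to the limit. For iii), each point of $W(D^{-1/2}JD^{-1/2})$ has the form $t\zeta$ with $\zeta\in W(J)$ and $0<t\le1/\lambda_{\min}(D)$. □

*Example 2.1.* Let $f(u,v)$ have an $L$-Lipschitz gradient, be $\mu$-strongly convex in $u$, and be concave in $v$. Consider the Arrow–Hurwicz operator $A=(\nabla_uf,-\nabla_vf)$ of [1]. For a unit vector $z=(z_1,z_2)$ and $\zeta=z^*\nabla A\,z$, we have almost everywhere

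$$\mu\|z_1\|^2\le\operatorname{Re}\zeta\le L,\qquad|\operatorname{Im}\zeta|\le2L\|z_1\|.$$

So $A$ is numerically cocoercive with modulus $(L+4L^2/\mu)^{-1}$.

For $f=u^2/2+uv$ we have $A(0,v)=(v,0)$, which is orthogonal to $(0,v)$. This operator is not cocoercive, even relative to its only zero.

### 2.4. A five-point inequality

Given points $y_0,\dots,y_4$ and $w\in\mathbb R^5$, put $y_w=\sum_pw_py_p$ and $A_w=\sum_pw_pA(y_p)$. We fix

$$a=(1,-2,1,0,0),\qquad b=4(0,1,-2,1,0)+(0,0,1,-2,1)=(0,4,-7,2,1).$$

**Proposition 2.3.** *Let $A$ be numerically cocoercive with modulus $1$, and let $\Theta=\max_{p,q}\phi(y_p,y_q)$. Then*

$$|\langle A_a,y_b\rangle-\langle A_b,y_a\rangle|\le K\sqrt\Theta\,(\|y_a\|+\|y_b\|),\qquad|\langle A_a,y_a\rangle|\le K\sqrt\Theta\,\|y_a\|.$$

*Proof.* By mollification we may assume that $A$ is smooth. For a probability vector $\lambda\in\mathbb R^5$ and any $z\in\mathbb R^n$, direct expansion gives

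$$\langle A(z)-A_\lambda,z-y_\lambda\rangle=\sum_p\lambda_p\phi(z,y_p)-\frac12\sum_{p,q}\lambda_p\lambda_q\phi(y_p,y_q). \tag{2.4}$$

This is the identity behind the transportation formula of [3]. By monotonicity, its right side is at least $-\Theta/2$.

Let $e=A(y_\lambda)-A_\lambda$ and take $z=y_\lambda-e/2$. The left side becomes $\phi(z,y_\lambda)-\|e\|^2/2$, which is at most $-\|e\|^2/4$ by Lemma 2.2 ii). Hence

$$\|A(y_\lambda)-A_\lambda\|\le\sqrt{2\Theta}. \tag{2.5}$$

Next let $\lambda,\lambda'$ be probability vectors with all entries at least $1/10$. Taking $z=y_\lambda$ in (2.4) gives $\phi(y_\lambda,y_p)\le5\Theta$ for every $p$. Applying (2.4) with weights $\lambda'$, we obtain

$$\langle A(y_\lambda)-A_{\lambda'},y_\lambda-y_{\lambda'}\rangle\le5\Theta,$$

and the same holds with $\lambda$ and $\lambda'$ exchanged. The entries of $w=\lambda-\lambda'$ sum to zero, so

$$-\langle A_w,y_w\rangle=\frac12\sum_{p,q}w_pw_q\phi(y_p,y_q)\le2\Theta.$$

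The sum of these three inequalities is

$$\phi(y_\lambda,y_{\lambda'})\le12\Theta. \tag{2.6}$$

Put $h=1/80$ and $\lambda(s,t)=\frac15(1,1,1,1,1)+sa+tb$ for $|s|,|t|\le h$. These are probability vectors with entries at least $1/10$. Let $J\in\mathcal M_1$ be the mean of $\nabla A(y_{\lambda(s,t)})$ over this square. Then $2hJy_a$ is the mean over $t$ of

$$A(y_{\lambda(h,t)})-A(y_{\lambda(-h,t)}).$$

From (2.5) and (2.6) it follows that

$$\|Jy_a-A_a\|\le\frac{\sqrt{2\Theta}}h,\qquad\langle Jy_a,y_a\rangle\le\frac{3\Theta}{h^2}.$$

Exchanging the roles of $s$ and $t$ gives the same bounds for $b$. The first claim now follows from (2.3). The second follows because, by (2.2),

$$0\le\langle Jy_a,y_a\rangle\le\min\{3\Theta/h^2,\|y_a\|^2\}\le K\sqrt\Theta\,\|y_a\|.\qquad\square$$

## 3. The projection method

### 3.1. Introduction

We make the following assumptions on the problem.

**A1.** $g$ is continuous and onto, and $F=A\circ g$ with $A$ Lipschitz on $\mathbb R^n$.

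**A2.** $A$ is numerically cocoercive with modulus $\beta$.

The data of the algorithm must satisfy two requirements.

**R1.** The sets $C_k$ are nonempty, closed and convex, $C_k\subset C_{k+1}\subset C$, and $C_k$ epiconverges to $C$.

**R2.** $0<\alpha\le c\,\gamma^2\beta\,\lambda_{\min}(D)$, where $0<\gamma<1/2$ and $c>0$ is the absolute constant of Proposition 3.1.

### 3.2. Algorithm

We use the iteration of [14] with relaxation parameter equal to one.

*Initialization:* Choose $x^0$ with $g(x^0)\in C_0$.

*Iterative step:* Choose any $x^{k+1}$ such that

$$g(x^{k+1})=P^D_{C_k}\big[g(x^k)-\alpha D^{-1}F(x^k)\big]. \tag{3.1}$$

*Remark 3.1.* By Lemma 2.2 iii), the change of variable $y=D^{1/2}g(x)$ reduces the analysis to $D=I$. Multiplying the operator by its modulus and dividing the step by it, we may also take $\beta=1$. In the proofs of this section, therefore, $D=I$, $\beta=1$ and $\alpha\le c\gamma^2$.

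An *orbit* is a sequence in $C$ satisfying (1.2). For any sequence we write $d^k=y^{k+1}-y^k$. Define

$$\pi(y,y';z)=\langle y'-y+\alpha A(y),\,z-y'\rangle .$$

By the characterization of projections, an orbit satisfies

$$\pi(y^k,y^{k+1};z)\ge0\qquad\forall\,z\in C. \tag{3.2}$$

### 3.3. Periodic sequences

Let $\{y^k\}_{k\in\mathbb Z}$ be any periodic sequence in $\mathbb R^n$. With $\sum_k$ running over one period, set

$$\Pi(j)=\sum_k\pi(y^k,y^{k+1};y^{k+j}),\qquad v_j=\Big(\sum_k\|d^{k+j}-d^k\|^2\Big)^{1/2}.$$

The next estimate is the core of the paper. With $E=0$ it shows that periodic orbits are constant.

**Proposition 3.1.** *There are absolute constants $c,K>0$ with the following property. Let $A$ be numerically cocoercive with modulus $1$, let $0<\gamma<1/2$, and let $0<\alpha\le c\gamma^2$. If $E\ge0$ and*

$$\Pi(j)\ge-E(1+|j|)^\gamma\qquad\forall\,j\in\mathbb Z, \tag{3.3}$$

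*then $|\Pi(0)|\le KE$ and $v_j^2\le KEj^\gamma$ for all $j\ge1$.*

*Proof.* Put

$$\eta=\frac{\sqrt\alpha}{\gamma},\qquad B=E+|\Pi(0)|+\sup_{j\ge1}\frac{v_j^2}{j^\gamma}.$$

The number $B$ is finite by periodicity. We shall prove that $B\le K(E+\eta B)$.

*Step 1: two identities.* Let $\rho(j)=\sum_k\langle A(y^k),y^{k+j}\rangle$, and define

$$\Phi(j)=2\rho(0)-\rho(j)-\rho(-j)=\sum_k\phi(y^k,y^{k+j})\ge0,\qquad\Omega(j)=\rho(j)-\rho(-j).$$

Thus $\rho(j)=\rho(0)+\frac12(\Omega(j)-\Phi(j))$.

Write $u^k=y^{k+j}-y^k$, so that $u^{k+1}-u^k=d^{k+j}-d^k$. Shifting the summation index gives

$$\sum_k\langle d^k,y^{k+j}+y^{k-j}-2y^k\rangle=-\sum_k\langle u^{k+1}-u^k,u^k\rangle=\tfrac12v_j^2,$$

$$\sum_k\langle d^k,y^{k+1+j}+y^{k+1-j}-2y^{k+1}\rangle=-\sum_k\langle u^{k+1}-u^k,u^{k+1}\rangle=-\tfrac12v_j^2.$$

Substituting in the definition of $\Pi$, we get

$$\Pi(j)+\Pi(-j)=2\Pi(0)+\tfrac12v_j^2-\alpha\Phi(j) \tag{3.4}$$

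and

$$\begin{aligned}&2\Pi(1+j)+2\Pi(1-j)+v_j^2+\alpha\big[\Phi(j+1)+\Phi(j-1)-2\Phi(1)\big]\\&\qquad=\alpha\big[\Omega(j+1)-\Omega(j-1)-2\Omega(1)\big].\end{aligned} \tag{3.5}$$

By (3.3) and (3.4),

$$\alpha\Phi(j)\le4Bj^\gamma\qquad\forall\,j\ge1. \tag{3.6}$$

*Step 2: $\Omega$ is nearly linear.* Apply Proposition 2.3 to the points $y_p=y^{k+pj}$, $0\le p\le4$, and sum over $k$. Since $\Omega$ is odd,

$$\sum_k\big(\langle A_a,y_b\rangle-\langle A_b,y_a\rangle\big)=\sum_{p,q}a_pb_q\,\Omega((q-p)j)=16\Omega(j)-10\Omega(2j)+\Omega(4j).$$

Similarly, $\sum_k\langle A_a,y_a\rangle=4\Phi(j)-\Phi(2j)$.

To bound the right sides in Proposition 2.3, note that

$$y^{k+2j}-2y^{k+j}+y^k=\sum_{i=0}^{j-1}(d^{k+i+j}-d^{k+i}).$$

Hence the $\ell^2$ norms of $y_a$ and $y_b$ over one period are at most $jv_j$ and $5jv_j$. Also, by (3.6),

$$\sum_k\Theta\le4\sum_{i=1}^4\Phi(ij)\le KBj^\gamma/\alpha .$$

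Put $Z(j)=\Omega(2j)-2\Omega(j)$. The Cauchy–Schwarz inequality yields

$$\alpha|Z(2j)-8Z(j)|\le K\sqrt\alpha\,Bj^{1+\gamma},\qquad\alpha|4\Phi(1)-\Phi(2)|\le K\sqrt\alpha\,B. \tag{3.7}$$

We now telescope over dyadic scales, as in the classical proof of Marchaud's inequality. Since $Z$ is bounded,

$$Z(j)=-\sum_{i\ge0}8^{-i-1}\big[Z(2^{i+1}j)-8Z(2^ij)\big].$$

As $2^{1+\gamma}\le4$, it follows that $\alpha|Z(j)|\le K\sqrt\alpha\,Bj^{1+\gamma}$. For $t=2^l$ with $l\ge1$,

$$\frac{\Omega(t)}t-\Omega(1)=\sum_{i=0}^{l-1}2^{-i-1}Z(2^i).$$

Using $\sum_{i<l}2^{i\gamma}\le2t^\gamma/\gamma$, we obtain

$$\alpha|\Omega(t)-t\,\Omega(1)|\le K\eta B\,t^{1+\gamma}. \tag{3.8}$$

*Step 3: the bound on $B$.* For $j=1$, identity (3.5) reads

$$2\Pi(2)+2\Pi(0)+v_1^2+\alpha[\Phi(2)-2\Phi(1)]=\alpha[\Omega(2)-2\Omega(1)].$$

By (3.7), $\alpha[\Phi(2)-2\Phi(1)]\ge2\alpha\Phi(1)-K\eta B$. Together with (3.3) and (3.8), this gives

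$$|\Pi(0)|+v_1^2+\alpha\Phi(1)\le K(E+\eta B). \tag{3.9}$$

Next sum (3.5) over the odd $j$ with $0<j<t=2^l$. The right side telescopes to $\alpha[\Omega(t)-t\Omega(1)]$. Using $\Phi\ge0$, (3.3), (3.8) and (3.9), we find

$$\sum_{0<j<t,\ j\text{ odd}}v_j^2\le K(E+\eta B)\,t^{1+\gamma}. \tag{3.10}$$

The triangle inequality gives $v_j\le v_i+v_{j-i}$ for $0<i<j$. For even $j$, square this inequality and sum over odd $i<j$ to get

$$\frac j2\,v_j^2\le4\sum_{0<i<j,\ i\text{ odd}}v_i^2 .$$

Taking a power of two $t\in[j,2j)$ in (3.10), we conclude that $v_j^2\le K(E+\eta B)j^\gamma$. The same bound for odd $j$ follows from $v_j\le v_{j-1}+v_1$.

Thus $B\le K(E+\eta B)$. Since $\eta\le\sqrt c$, the choice $c=(2K)^{-2}$ gives $B\le2KE$. □

### 3.4. Convergence analysis

We apply Proposition 3.1 to pieces of orbits, closed up in two different ways. The next two statements assume **A2** and **R2**, normalized as in Remark 3.1.

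**Lemma 3.2.** *Let $C$ be compact with diameter $R$, and let $G=\max_C\|A\|$. Every orbit, indexed by $\mathbb N$ or by $\mathbb Z$, satisfies*

$$\sum_k\|d^{k+1}-d^k\|^2\le KR(R+\alpha G),$$

*and $d^k\to0$ as $|k|\to\infty$.*

*Proof.* Repeat a finite piece of the orbit periodically. All steps of a period satisfy (3.2), except the step from the last point back to the first. For that step, $\pi\ge-R(R+\alpha G)$. So

$$\Pi(j)\ge-R(R+\alpha G)\qquad\forall\,j. \tag{3.11}$$

The bound on $v_1^2$ in Proposition 3.1 proves the first claim, since the piece was arbitrary.

In particular, $d^{k+1}-d^k\to0$. For fixed $j$ we get $jd^k=y^{k+j}-y^k+o(1)$, and so $\limsup\|d^k\|\le R/j$. Now let $j\to\infty$. □

**Proposition 3.3.** *Let $C$ be compact with diameter $R$, let $p$ be a solution on $C$, and let $\{y^k\}_{k\ge0}$ be an orbit. Put $H=(R+\alpha\|A(p)\|)\,\|y^0-p\|$. Then*

$$\sum_{k\ge0}\|d^{k+1}-d^k\|^2\le KH, \tag{3.12}$$

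*and for every $N\ge1$,*

$$\sum_{k<N}\|d^k\|^2\le-\alpha\sum_{k<N}\langle A(y^k),d^k\rangle\le KHN^\gamma. \tag{3.13}$$

*Proof.* By Lemma 3.2 and continuity, the orbit accumulates at a solution $p'$. Fix $\varepsilon>0$. By (3.2) and compactness, there are arbitrarily large $T>N$ with

$$\pi(y^{T-1},p';z)\ge-\varepsilon\qquad\forall\,z\in C.$$

For a large integer $M$, consider the solutions $s_i=p'+\frac iM(p-p')$, $0\le i\le M$. Form the periodic sequence with period

$$y^0,\dots,y^{T-1},\ s_0,\dots,s_M,\ \underbrace{p,\dots,p}_{N+1}.$$

We estimate the contribution of each step to $\Pi(j)$.

- The steps of the orbit and the steps from $p$ to $p$ contribute nonnegative terms.
- The step from $y^{T-1}$ to $s_0$ contributes at least $-\varepsilon$.
- The step from $p$ to $y^0$ contributes at least $-H$, because $\langle A(p),z-p\rangle\ge0$ on $C$.
- By (2.1), the steps along the segment satisfy $\pi(s_i,s_{i+1};z)\ge-\frac RM\|z-s_{i+1}\|$ on $C$.

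In the last group, the point $z$ used in $\Pi(j)$ lies within $(1+|j|)R/M$ of $s_{i+1}$ for all but at most $1+|j|$ indices $i$. It always lies within $R$. So these $M$ steps together contribute at least

$$-2R^2\min\Big\{1,\frac{1+|j|}M\Big\}\ge-2R^2M^{-\gamma}(1+|j|)^\gamma .$$

For large $M$, condition (3.3) therefore holds with $E=H+2\varepsilon$.

The bound on $v_1^2$ gives (3.12) as $T\to\infty$ and $\varepsilon\to0$. The steps of the periodic sequence with indices $-N-1,\dots,-2$ vanish, so

$$\sum_{k=0}^{N-1}\|d^k\|^2\le v_{N+1}^2\le KEN^\gamma .$$

Finally, on the orbit,

$$\pi(y^k,y^{k+1};y^k)=-\|d^k\|^2-\alpha\langle A(y^k),d^k\rangle\ge0 .$$

The negative terms of $\Pi(0)$ sum to at least $-E$. Hence the displayed quantities, summed over $0\le k<N$, are at most $\Pi(0)+E\le KE$. Letting $\varepsilon\to0$ proves (3.13). □

We can now prove the two convergence theorems. The first allows unbounded sets.

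**Theorem 3.4.** *Assume **A1**, **A2** and **R2**. Let $C_k=C$ for all $k$, and suppose that GVI has a solution $x^*$. Put*

$$\Delta=\|g(x^0)-g(x^*)\|_D+\alpha\|D^{-1}F(x^*)\|_D .$$

*Then, for every $N\ge1$,*

$$\sum_{k<N}\big\|g(x^k)-P_C^D[g(x^k)-\alpha D^{-1}F(x^k)]\big\|_D^2\le K\Delta^2N^{2\gamma}.$$

*In particular, the smallest of the first $N$ residuals is at most $K\Delta N^{\gamma-1/2}$.*

*Proof.* We normalize as in Remark 3.1 and let $p$ be the point corresponding to $x^*$. Let

$$r=\max_{k\le N}\|y^k-p\|,\qquad C'=\{z\in C:\|z-p\|\le r\}.$$

The points $y^0,\dots,y^N$ also begin an orbit on $C'$, and $p$ is a solution on $C'$. Thus (3.13) holds with $H\le(2r+\Delta)\Delta$.

Monotonicity gives $\langle A(y^k),y^k-p\rangle\ge0$. Taking $z=p$ in (3.2), we get

$$\tfrac12\|y^{k+1}-p\|^2-\tfrac12\|y^k-p\|^2\le\langle d^k,y^{k+1}-p\rangle\le-\alpha\langle A(y^k),d^k\rangle .$$

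The right sides are nonnegative. Summing and using (3.13), we obtain

$$r^2\le\Delta^2+K(r+\Delta)\Delta N^\gamma .$$

Hence $r\le K\Delta N^\gamma$ and $H\le K\Delta^2N^\gamma$. A second use of (3.13) completes the proof. □

*Remark 3.2.* For a prescribed $N\ge8$, take $\gamma=1/\ln N$ and the largest step allowed by **R2**. The best residual, divided by the step, is then $O(N^{-1/2}\ln^2N)$. Up to the logarithm, this is the usual bound under cocoercivity.

**Theorem 3.5.** *Assume **A1**, **A2**, **R1** and **R2**, and let $C$ be compact. Then every accumulation point of $\{g(x^k)\}$ is a solution on $C$, and every accumulation point of $\{x^k\}$ solves GVI.*

*Proof.* Let $\bar y$ be an accumulation point of $\{y^k\}$. By a diagonal argument there are indices $k_i\to\infty$ such that $y^{k_i+j}\to z^j$ for every $j\in\mathbb Z$, with $z^0=\bar y$. By Lemma 2.1, $\{z^j\}_{j\in\mathbb Z}$ is an orbit on $C$.

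Lemma 3.2 shows that its steps tend to zero as $j\to-\infty$. So $z^{j_i}$ converges to a solution $p$ along some sequence $j_i\to-\infty$. Apply (3.12) with initial point $z^{j_i}$ and let $i\to\infty$. Since $H\to0$, all the steps $z^{j+1}-z^j$ are equal, and hence zero. Thus $\bar y$ is a solution.

The assertion on $\{x^k\}$ follows from the continuity of $g$. □

## 4. Converse results

In this section all operators are Lipschitz on the whole space. We use a weak notion of success, which makes the converses stronger.

**Definition 4.1.** A step $\alpha>0$ *solves* an operator if, for every nonempty compact convex set $C$, every orbit of (1.2) for that operator satisfies $\liminf\|y^{k+1}-y^k\|=0$.

All our counterexamples are two-dimensional discs.

**Lemma 4.1.** *Let $B:\mathbb R^d\to\mathbb R^d$ be differentiable at $Y$, and let $V:\mathbb R^2\to\mathbb R^d$ be a linear isometry with $V^TB(Y)=0$. Put $Q=I-\alpha V^T\nabla B(Y)V$. Suppose that, for every unit vector $s$, we have $\|Qs\|>1$ and $Qs$ is not a real multiple of $s$. Then $\alpha$ does not solve $B$.*

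*Proof.* Take $C=\{Y+rVs:\|s\|\le1\}$. In the coordinate $s$, one iteration sends $s$ to the projection of $Qs+o(1)$ onto the unit disc, where the error is uniform as $r\to0$.

For small $r$, the unit circle is therefore mapped into itself. On the circle, the iteration converges uniformly to $s\mapsto Qs/\|Qs\|$, which has no fixed point. By compactness, an orbit starting on the boundary of $C$ has steps bounded away from zero. □

**Theorem 4.2.** *For a monotone Lipschitz map $A$, the following are equivalent:*

*a) There is a step that solves $A+q$ for every $q\in\mathbb R^n$.*

*b) There is $\kappa>0$ such that, for almost every $y$, the matrix $J=\nabla A(y)$ satisfies*

$$\big(\langle Ju,v\rangle-\langle Jv,u\rangle\big)^2\le\kappa\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big)\quad\text{for all orthonormal }u,v.$$

*c) $A$ is numerically cocoercive.*

*Proof.* Let $L$ be a Lipschitz constant of $A$.

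a) ⇒ b). Let $\alpha$ be the given step. Take a point $y$ of differentiability, $q=-A(y)$, and the matrix $V$ with columns $u,v$. Write

$$V^TJV=S+\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix},$$

where $S$ is symmetric positive semidefinite with trace $t\le2L$.

For a unit vector $s$, the squared component of $Qs$ along $s$ is at least $1-2\alpha t$. The orthogonal component has length at least $\alpha(|\omega|-t)$. If $|\omega|>t+\sqrt{2t/\alpha}$, Lemma 4.1 contradicts a). Hence $4\omega^2\le16(L+1/\alpha)t$, which is b).

b) ⇒ c). Let $\zeta=z^*Jz$ with $z=u+iv$ a unit vector. Multiplying $z$ by a complex number of modulus one, we may assume $u\perp v$. By b) and monotonicity,

$$(\operatorname{Im}\zeta)^2\le\kappa\big(\langle Ju,u\rangle\|v\|^2+\langle Jv,v\rangle\|u\|^2\big)\le\kappa\operatorname{Re}\zeta .$$

Also $(\operatorname{Re}\zeta)^2\le L\operatorname{Re}\zeta$. So c) holds with modulus $1/(\kappa+L)$.

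c) ⇒ a). Apply Theorem 3.5 to $A+q$, with $g$ the identity and $C_k=C$. □

Without monotonicity, some further requirement on the operator is unavoidable.

*Example 4.1.* The map $A(y)=(2+\sin y_2,\,0)$ on $\mathbb R^2$ is neither monotone nor a gradient. Every step solves it, because (3.2) gives $\|d^k\|^2\le3\alpha(y_1^k-y_1^{k+1})$.

Such examples disappear once several copies of the operator may share a constraint set.

**Theorem 4.3.** *For a Lipschitz map $A$, the following are equivalent:*

*a) Some step solves $A^{(6)}$.*

*b) $A$ is a gradient or is numerically cocoercive.*

*c) There is $\alpha_0>0$ with the following property. For all $m$ and $D$, all $0<\alpha\le\alpha_0\lambda_{\min}(D)$, all compact convex $C\subset\mathbb R^{mn}$ and all sets $C_k$ satisfying **R1**, every accumulation point of iteration (3.1), with $F=A^{(m)}$ and $g$ the identity, is a solution.*

*Moreover, if $\alpha$ solves $A^{(6)}$ and $A$ is not a gradient, then $A$ is numerically cocoercive with modulus $\alpha/2$.*

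*Proof.* b) ⇒ c). In the numerically cocoercive case, use Lemma 2.2 i) and Theorem 3.5.

If $A$ is a gradient with Lipschitz constant $L>0$, then so is $A^{(m)}$, say $A^{(m)}=\nabla f$. Take $\alpha_0=1/L$. Since $y^k\in C_k$, the descent lemma gives

$$f(y^{k+1})\le f(y^k)-\frac1{2\alpha}\|d^k\|_D^2 .$$

So $d^k\to0$, and Lemma 2.1 shows that accumulation points are solutions.

c) ⇒ a). Take $D=I$ and $C_k=C$. The steps tend to zero along any convergent subsequence.

It remains to prove the last assertion, which contains a) ⇒ b). Suppose that $\alpha$ solves $A^{(6)}$ and that $A$ is not a gradient. Then $J'=\nabla A(y')$ is nonsymmetric at some point $y'$ of differentiability. Otherwise all mollifications of $A$, and hence $A$, would be gradients. Thus $W(J')$ contains a nonreal number.

Suppose that $J=\nabla A(y)\notin\mathcal M_{\alpha/2}$ for some $y$. Then $W(J)$ contains a point outside the disc $|1-\alpha\zeta|\le1$. If this point is real, move it slightly towards a nonreal point of $W(J')$. In either case we obtain a unit vector $z\in\mathbb C^{2n}$ such that

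$$\zeta=z^*(J\oplus J')z\notin\mathbb R,\qquad|1-\alpha\zeta|>1 .$$

Let $\theta=e^{2\pi i/3}$ and $Y=(y,y',y,y',y,y')$. Identify $\mathbb R^2$ with $\mathbb C$, and define

$$Vs=\sqrt{2/3}\,\big(\operatorname{Re}(sz),\ \operatorname{Re}(\theta sz),\ \operatorname{Re}(\theta^2sz)\big)\in\mathbb R^{6n}.$$

The three blocks sum to zero, so $V^TA^{(6)}(Y)=0$. For a real matrix $M$ and complex vectors $w,w'$,

$$\sum_{l=0}^2\big\langle\operatorname{Re}(\theta^lw),M\operatorname{Re}(\theta^lw')\big\rangle=\tfrac32\operatorname{Re}(w^*Mw').$$

With $M=I$, this shows that $V$ is an isometry. With $M=J\oplus J'$, it shows that $V^T\nabla A^{(6)}(Y)V$ is multiplication by $\zeta$. Therefore $Q$ is multiplication by the nonreal number $1-\alpha\zeta$, whose modulus exceeds one. Lemma 4.1 gives a contradiction. □

**Corollary 4.4.** *Let $\mathcal A$ be a class of Lipschitz operators that is closed under direct sums. Each member of $\mathcal A$ is solved by some step if and only if all members are gradients or all members are numerically cocoercive.*

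*Proof.* Sufficiency follows from Theorem 4.3. Conversely, suppose that $A_1\in\mathcal A$ is not a gradient and that $A_2\in\mathcal A$ is not numerically cocoercive. Then $A_1\oplus A_2$ is neither, so no step solves $(A_1\oplus A_2)^{(6)}\in\mathcal A$. □

For affine operators the threshold for the step is exact. The sufficiency half below is the circle criterion.

**Proposition 4.5.** *Let $A(y)=My+q$ be numerically cocoercive, with $M$ nonsymmetric, and let $\beta$ be its largest modulus. Every $\alpha\in(0,2\beta)$ solves every $A^{(m)}$, and no $\alpha>2\beta$ solves $A^{(6)}$.*

*Proof.* The second claim follows from Theorem 4.3. For the first, Lemma 2.2 i) allows us to take $m=1$.

Close up a finite piece of an orbit as in Lemma 3.2. Inequality (3.11) holds for every step size. Let $e^k=y^k-\bar y$, where $\bar y$ is the mean over a period. Averaging (3.11) over $j$ gives

$$\frac12\sum_k\|d^k\|^2+\alpha\sum_k\langle Me^k,e^{k+1}\rangle\le R(R+\alpha G).$$

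The numerical range of $I-2\beta M$ lies in the unit disc. By Parseval's identity,

$$\sum_k\langle(I-2\beta M)e^k,e^{k+1}\rangle\le\sum_k\|e^k\|^2,$$

that is, $4\beta\sum_k\langle Me^k,e^{k+1}\rangle\ge-\sum_k\|d^k\|^2$. Hence

$$\Big(1-\frac\alpha{2\beta}\Big)\sum_k\|d^k\|^2\le2R(R+\alpha G).$$

The piece was arbitrary, so $d^k\to0$. □

## 5. Conclusions

Among Lipschitz operators on $\mathbb R^n$, cocoercivity is stronger than the constant-step projection method requires. Numerical cocoercivity suffices in every $D$-metric and gives nearly the same bound on the best residual. On compact sets it also tolerates inner approximations that converge arbitrarily slowly. For monotone operators with constant shifts it cannot be weakened. For classes closed under direct sums, the only alternative is that every member is a gradient.

Some questions remain open. When there are several solutions, we have not shown that the whole sequence converges to one of them. We do not know whether the factor $N^{2\gamma}$ in Theorem 3.4 can be removed. Our proof gives a small constant $c$, and the exact step threshold is established only for affine operators. The relaxed steps of [14] are not covered.
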